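# CONVEX CORESET SELECTION IS OPTIONAL STOPPING

Claude

*Autonomous unpublished manuscript*

## Abstract

When one Gaussian sketch both fits a coreset and measures its residual, the sketch-to-exact norm ratio has an exact law on a fixed affine family. We extend this description to convex selection, where the sketch also chooses the support. The affine laws are the marginals of a single Markov chain. For every closed convex constraint, in any dimension, the selected dimension and the selected ratio are jointly distributed as that chain at a stopping time. For general convex penalties, the same holds up to one step of the chain. The representation yields two-sided certificates and an exact pivot. We then determine what it costs to plug the selected dimension into the affine quantiles. Upper certificates are valid in finite samples after adding one degree of freedom, however many supports were available. Lower certificates admit no comparable repair. We derive the general form of their limit laws under convex constraints, away from interpolation, and show that the worst-case failure probability at nominal level $\delta$ is exactly $\delta+\frac14e^{-z_\delta^2/2}$, where $z_\delta$ is the upper normal quantile.

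## 1 Introduction

Gradient coresets are often computed from random projections of the gradients (Xia et al., 2024). The sketched residual is then optimistic, because the weights were chosen to make it small. Anonymous (2026) quantifies this optimism for least squares on a fixed affine family. With $m$ sketch rows and $k$ fitted directions, the scaled squared-norm ratio is a product of chi-square and beta variables, and its quantiles certify the exact residual.

That law excludes nonnegativity, simplex constraints, weight caps and sparsity penalties. Under any of them, the sketch decides which directions are fitted, and Anonymous (2026) points out that the affine argument does not justify substituting the observed dimension. The remedies offered there are a union bound over supports, a uniform embedding, or fresh audit rows. This leaves the question of what convex selection actually does to the law.

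We show that it acts as optional stopping. There is one Markov chain, depending only on $m$, whose state at step $k$ has the affine law for $k$ directions. The gradients and the constraint set influence only the rule for stopping it. A search over exponentially many supports is therefore no more adaptive than watching $m$ decreasing numbers and deciding when to stop.

There are three main results.

1. Theorem 3.1 gives the stopping representation. It needs no sparsity, curvature, conditioning or dimension assumption.
2. Theorem 4.1 shows that the affine upper certificate, evaluated at the selected dimension plus one, is valid for every convex fit.
3. Theorem 4.3 gives the limit laws of the plug-in statistic under convex constraints. They need not be normal, and the sharp calibration of a lower certificate is a chi-bar-squared law.

The results also apply to the prediction error of convex regression with Gaussian design. Complete proofs are in Appendix A.

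## 2 The Fit and Its Observable Dimension

Fix features $G\in\mathbb R^{d\times n}$, a target $g_{\mathcal V}\in\mathbb R^d$, and a closed proper convex function $p:\mathbb R^n\to(-\infty,\infty]$. Write $v(w)=g_{\mathcal V}-Gw$. Independently draw $P\in\mathbb R^{m\times d}$ with iid $N(0,1/m)$ entries, where $m\ge2$, and put $A=\sqrt m\,P$. A *convex fit* is

$$\widehat w\in\arg\min_w\ \tfrac12\|Av(w)\|^2+p(w),\qquad \widehat v=v(\widehat w),\qquad \widehat s=\frac{\|A\widehat v\|}{\|\widehat v\|}.\tag{1}$$

We assume only that a minimizer exists almost surely. The fit is *constrained* if $p$ is the indicator of a closed convex set $\mathcal W$. Examples are capped-simplex weights on a candidate set, and nonnegative weights on the whole pool under a token-weighted $\ell_1$ budget.

**Selected dimension.** Add $\xi\in\mathbb R^m$ to the sketched target and refit. The new sketched residual is
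$$r(\xi)=\nabla_\xi\inf_w\{\tfrac12\|Av(w)+\xi\|^2+p(w)\}.$$
The hat matrix is $H=I-Dr(0)$. It depends on the data only through $PG$ and $Pg_{\mathcal V}$.

**Lemma 2.1.** *The following hold almost surely on $\{A\widehat v\ne0\}$.*

1. *The residual $\widehat v$ is unique, and $H$ exists and is symmetric with spectrum in $[0,1]$.*
2. *For each fixed affine subspace $E$, if $\widehat v\in E$ then $\operatorname{rank}H\le\dim E$.*
3. *For a polyhedral constraint, $H$ is an orthogonal projector. Its rank is the dimension of the smallest face of $v(\mathcal W)$ containing $\widehat v$.*

Given $A$, let $K$ be a sum of independent Bernoulli variables whose means are the eigenvalues of $H$. For a polyhedral constraint, $K$ is the active-face dimension and involves no randomization. If $A\widehat v=0$, set $(K,\widehat s)=(m,0)$.

Let $\widehat S$ be the support of $\widehat w$. Applying part 2 to each of the finitely many supports gives $K\le|\widehat S|$ on $\{A\widehat v\ne0\}$. If the weights must sum to one, it gives $K\le|\widehat S|-1$.

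**Meaning of coverage.** All guarantees are marginal over the sketch and any auxiliary randomness, for a fixed problem.

## 3 The selected residual as a stopped chain

### 3.1 One chain contains all affine laws

Let $S_0\sim\chi_m$, and let $V_1,\dots,V_{m-1}$ be independent uniform variables on $(0,1)$, independent of $S_0$. Define

$$S_k=S_{k-1}V_k^{1/(m-k)}\quad(1\le k<m),\qquad S_m=0.\tag{2}$$

For $1\le k<m$, we have $S_k/S_0\sim\mathrm{Beta}(m-k,k)$. A moment calculation in Section A.1 gives

$$S_k^2\overset d=\chi^2_{m-k}\cdot\mathrm{Beta}\Big(\frac{m-k+1}2,\frac k2\Big),\tag{3}$$

with independent factors. This is the affine law of Anonymous (2026, Theorem 3.1). Write $h_{m,k,\delta}$ for the lower $\delta$-quantile of $S_k^2$. It decreases in $k$.

### 3.2 Convex selection stops the chain

A *randomized stopping time* $\tau\in\{0,\dots,m\}$ decides whether to stop at step $k$ using $S_0,\dots,S_k$ and randomness independent of the chain.

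**Theorem 3.1 (Stopping representation).** *For every constrained fit there is a randomized stopping time $\tau$ such that*

$$(K,\widehat s)\overset d=(\tau,S_\tau).\tag{4}$$

*For every convex fit there are a randomized stopping time $\tau$, a variable $\iota\in\{0,1\}$, and a uniform variable $V$ independent of $(K,\widehat s,\iota)$ such that*
$$\big(K,\ \widehat s\,V^{\iota/(m-K)}\big)\overset d=(\tau,S_\tau).$$
*The second coordinate on the left is read as zero when $K=m$.*

**Why a stopping time appears.** The law of $(K,\widehat s)$ factors into an explicit function of $m$ and geometric measures that do not depend on $m$. The same measures describe an auxiliary problem with one Gaussian vector and a scalar parameter $t$. Convexity makes the auxiliary ratio increase with $t$. Conservation of probability along this motion shows that the mass placed at dimension $k$ never exceeds the mass the chain has left at step $k$. This is exactly the condition needed to construct a stopping rule.

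### 3.3 Two-sided certificates and an exact pivot

The rule $\tau$ depends on the unknown gradients, but the chain does not. Any statement valid for all stopping rules can therefore be used for certification.

**Corollary 3.2.** *Consider a constrained fit.*

*(a) For any Borel sets $E_0,\dots,E_{m-1}$,*
$$\mathbb P\{K<m,\ \widehat s\in E_K\}\le\mathbb P\{S_k\in E_k\text{ for some }k<m\}.$$

*(b) Suppose $0\notin v(\mathcal W)$ and $\dim v(\mathcal W)\le r<m$. Given the fit and $K$, draw $B\sim\mathrm{Beta}(m-r,r-K)$, with $B=1$ if $K=r$. Then $B\widehat s\overset d=S_r$. In particular,*
$$\frac{B^2m\|P\widehat v\|^2}{h_{m,r,1-\delta/2}}\le\|\widehat v\|^2\le\frac{B^2m\|P\widehat v\|^2}{h_{m,r,\delta/2}}$$
*holds with probability exactly $1-\delta$.*

By part (a), a simultaneous band computed once for the chain (2) is valid for every convex constraint and every pool size. Part (b) removes the effect of active-set selection completely, by running the chain forward to a fixed step.

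## 4 The cost of plugging in the selected dimension

### 4.1 Upper certificates cost one degree of freedom

A general stopping rule can wait for an unusually small ratio. The stopping rules that arise from convex fits gain almost nothing in this direction.

**Theorem 4.1 (One extra degree of freedom).** *Consider any convex fit and any $0<\delta<1$. Let $\widehat k$ be an integer-valued random variable with $\widehat k\ge K$ on $\{P\widehat v\neq0\}$, such as $K$ or $|\widehat S|$. Put*

$$U_\delta=\frac{m\|P\widehat v\|^2}{h_{m,\widehat k+1,\delta}},\tag{5}$$

*with $U_\delta=\infty$ if $P\widehat v=0$ or $\widehat k+1\ge m$. Then $\mathbb P\{\|\widehat v\|^2\le U_\delta\}\ge1-\delta$.*

The pool size, the rank of $G$ and the number of possible supports do not enter (5). For simplex weights, one may use the affine formula with $k=|\widehat S|$.

With $\widehat k=K$, the certificate is also tight. For fixed $\varepsilon$ and $\delta$, on $\{K\le(1-\varepsilon)m\}$ we have $U_\delta/\|\widehat v\|^2=1+O_{\mathbb P}(m^{-1/2})$, uniformly over convex fits (Section A.5).

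Affine fits force $q_k\le h_{m,k,\delta}$ for any universally valid endpoint $m\|P\widehat v\|^2/q_K$. Thus (5) is within one degree of freedom of every such competitor. That degree of freedom cannot simply be omitted.

**Proposition 4.2 (Failure without the shift).** *Let the residual set be $\{(1,x):|x|\le1\}\subset\mathbb R^2$. For every $m\ge2$ and $0<\delta<1$,*
$$\mathbb P\{\widehat s^2<h_{m,K,\delta}\}>\delta.$$

### 4.2 Lower certificates have a different threshold

Rejecting a coreset, or comparing two coresets, requires a lower certificate. The plug-in endpoint $m\|P\widehat v\|^2/h_{m,K,1-\delta}$ fails when $\widehat s^2>h_{m,K,1-\delta}$. Define

$$\lambda_m=1-\frac Km,\qquad Z^{(m)}=\frac{\widehat s-\sqrt m\,\lambda_m}{\sqrt{\lambda_m(1-\lambda_m/2)}}\quad(K<m).$$

For affine fits with $\lambda_m$ bounded away from zero, $Z^{(m)}$ is asymptotically standard normal.

**Theorem 4.3 (Limit laws and the sharp lower threshold).** *(a) Take any sequence of constrained fits with $m\to\infty$ and arbitrary $d,n$. Along a subsequence, the law of $(\lambda_m,Z^{(m)})$ converges vaguely on $(0,1]\times\mathbb R$ to the restriction of the law of*

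$$\big(\lambda,\ \kappa Z_1+\sqrt{1-\kappa^2}\,Z_2\big),\qquad \kappa=\sqrt{\frac{\lambda(2-\beta)}{\beta(2-\lambda)}}.\tag{6}$$

*Here $Z_1,Z_2$ are independent standard normals, $\beta\in(0,1]$ is a constant, and $\lambda\in[0,\beta]$ is a nondecreasing function of $Z_1$.*

*(b) Let $0<\delta<1/2$ and $z_\delta=\Phi^{-1}(1-\delta)$, where $\Phi$ is the normal distribution function. For any integers $j_m=o(\sqrt m)$,*

$$\lim_{\varepsilon\downarrow0}\ \limsup_{m\to\infty}\ \sup\ \mathbb P\big\{K\le(1-\varepsilon)m,\ \widehat s^2>h_{m,(K-j_m)_+,1-\delta}\big\}=\delta+\tfrac14e^{-z_\delta^2/2}.\tag{7}$$

*The supremum is over all constrained fits. Simplex-constrained fits alone give the same value.*

The right side of (7) equals $\mathbb P\{(Z_1)_+^2+(Z_2)_+^2>z_\delta^2\}$. A nominal 5 percent lower certificate can therefore fail about 11.5 percent of the time. The sharp asymptotic correction replaces the threshold $1.645$ by approximately $2.057$.

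The mechanism is a near tie between solutions of very different dimensions. The fluctuation $Z_1$ breaks the tie and also contributes to the ratio. Large values of $Z_1$ select the fits in which that contribution has the most weight. If $\lambda$ is constant, (6) is normal and this effect disappears.

### 4.3 Choosing a calibration

Table 1: **Same-sketch calibration after convex selection.**

| Goal | Fit | Calibration | Guarantee |
|---|---|---|---|
| Upper bound | Any convex fit | Affine quantile at $K+1$ | Finite sample |
| Two-sided interval | Constraint of dimension $r<m$ | Pivot $B\widehat s$ | Exact |
| Two-sided interval | Any convex constraint | Band for the chain (2) | Finite sample |
| Lower bound | Any convex constraint, $K\le(1-\varepsilon)m$ | Chi-bar-squared | Sharp as $m\to\infty$, then $\varepsilon\downarrow0$ |

**Gaussian regression.** Suppose the rows of $(X,y)$ are iid centered Gaussian vectors with any covariance. Then $(X,y)$ has the law of $(AG,Ag_{\mathcal V})$ for suitable $G$ and $g_{\mathcal V}$, and $\|v(w)\|^2$ is the out-of-sample squared error of $w$. For the Lasso at any fixed penalty level, Theorem 4.1 bounds this error by
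$$\|y-X\widehat w\|^2\big/h_{m,|\widehat S|+1,\delta}$$
with probability at least $1-\delta$, under the conventions of (5). The signal, covariance, noise level and number of covariates are arbitrary.

**Convexity is needed.** For the best of $M$ orthonormal residuals (Anonymous, 2026, Proposition 3.3), the endpoint (5) with $\widehat k=0$ has coverage $\mathbb P\{\chi_m^2\ge h_{m,1,\delta}\}^M$. This tends to zero as $M$ grows.

## 5 Related work

**Exact laws and sketched regression.** Anonymous (2026) supplies the problem and the affine law. Its regression ingredients appear in Breiman & Freedman (1983), Leeb (2008) and Ahfock et al. (2021). Leeb handles model search by a union bound. Pilanci & Wainwright (2015) give a priori guarantees for constrained sketches in terms of the Gaussian width of a tangent cone at the unknown optimum.

**Risk estimation after convex fitting.** The approximation $\widehat s\approx(m-\operatorname{tr}H)/\sqrt m$ is generalized cross-validation. Bellec (2023) proves its accuracy at rate $m^{-1/2}$ for bounded $n/m$, assuming a strongly convex penalty, $n/m$ bounded below one, or a sparse Lasso model. Bellec (2025; 2026) analyzes approximate leave-one-out for strongly convex penalties. That work conditions on the optimality equations and obtains a determinant-tilted Gaussian law, which is the device used in Section A.2. Pintelas (2026) obtains asymptotically exact cross-validation intervals for ridge regression. These results do not give finite-sample nominal coverage uniformly over convex problems.

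**Inference at an observed complexity.** Lee et al. (2016) treat linear functionals after Lasso selection with a fixed design. Campi & Garatti (2018) bound the violation probability of a convex scenario program using its observed number of support constraints. Their result is the closest in spirit to Theorem 4.1, although it concerns a different quantity.

**Borrowed tools.** The auxiliary problem in Section A.3 is that of Gordon (1988) and Thrampoulidis et al. (2015), with a Gaussian norm replaced by a parameter. Expanding a Jacobian into nonnegative coefficients follows the Steiner formulas of conic geometry (McCoy & Tropp, 2014). The final construction of the stopping rule is an elementary Skorokhod embedding, in the spirit of Rost (1971). Normal approximation for the distance to a convex set is developed by Goldstein et al. (2017); we use the inequality of Chatterjee (2009) for this step. The main new tool is the transport inequality of Lemma A.3.

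## 6 Discussion and conclusion

The affine selected-residual laws govern all convex constraints through a single stopped chain. Convex support selection needs neither a support count nor fresh rows. It costs one degree of freedom for upper certificates, while plug-in lower certificates need a larger threshold.

The results assume a Gaussian sketch, exact minimization of (1), and a penalty fixed in advance. A frozen grid of penalties can be handled by a union bound. Greedy support search and rescaling after the fit are not covered, although normalization imposed as a constraint is. The certificates are uninformative when the fit interpolates the sketch. The sharp lower threshold for general penalties, and for $m-K=o(m)$, is not determined here.

## References

D. C. Ahfock, W. J. Astle, and S. Richardson. Statistical properties of sketching algorithms. *Biometrika*, 108(2):283–297, 2021.

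Anonymous. Post-selection certification of gradient coresets. Submission to ICLR 2027, 2026.

P. C. Bellec. Out-of-sample error estimation for M-estimators with convex penalty. *Information and Inference*, 12(4):2782–2817, 2023.

P. C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference. Part I, arXiv:2501.02624, 2025. Part II, arXiv:2611.21877, 2026.

L. Breiman and D. Freedman. How many variables should be entered in a regression equation? *Journal of the American Statistical Association*, 78:131–136, 1983.

M. C. Campi and S. Garatti. Wait-and-judge scenario optimization. *Mathematical Programming*, 167:155–189, 2018.

S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 143:1–40, 2009.

L. Goldstein, I. Nourdin, and G. Peccati. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. *Annals of Applied Probability*, 27(1):1–47, 2017.

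Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*. Springer, 1988.

J. D. Lee, D. L. Sun, Y. Sun, and J. E. Taylor. Exact post-selection inference, with application to the lasso. *Annals of Statistics*, 44(3):907–927, 2016.

H. Leeb. Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli*, 14(3):661–690, 2008.

M. B. McCoy and J. A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete & Computational Geometry*, 51:926–963, 2014.

M. Pilanci and M. J. Wainwright. Randomized sketches of convex programs with sharp guarantees. *IEEE Transactions on Information Theory*, 61(9):5096–5115, 2015.

E. Pintelas. The variance of cross-validation in the proportional regime: Exact laws and critical learners. arXiv:2612.41595, 2026.

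H. Rost. The stopping distributions of a Markov process. *Inventiones Mathematicae*, 14:1–16, 1971.

C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. In *Conference on Learning Theory*, 2015.

M. Xia, S. Malladi, S. Gururangan, S. Arora, and D. Chen. LESS: Selecting influential data for targeted instruction tuning. In *International Conference on Machine Learning*, 2024.

## A Complete Proofs

### A.1 Notation and the chain

Let $\varphi_d$ be the standard normal density on $\mathbb R^d$, with $\varphi=\varphi_1$. Put
$$F(s)=\frac{\sqrt{2\pi}\,s^{m-1}}{2^{m/2-1}\Gamma(m/2)},$$
so that $F\varphi$ is the $\chi_m$ density. For a measure $\mu$ on $(0,\infty)$, let $\mathcal I\mu(s)=\mu((s,\infty))$. We identify densities with measures. Terms with a negative index are zero.

For $1\le k<m$, the transition density from $S_{k-1}=s$ is $(m-k)x^{m-k-1}s^{-(m-k)}$ on $(0,s)$. Since $F^{(k-1)}(s)$ is a multiple of $s^{m-k}$,

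$$\text{step }k\text{ carries }F^{(k-1)}\mu\text{ to }F^{(k)}\mathcal I\mu.\tag{8}$$

Hence $S_k$ has density $F^{(k)}\mathcal I^k\varphi$. By the gamma duplication formula, the square roots of both sides of (3) have $j$th moment
$$\mathbb E[\chi_m^j]\,\frac{\Gamma(m)\Gamma(m-k+j)}{\Gamma(m-k)\Gamma(m+j)}$$
for every real $j>0$. This proves (3).

We also use $\gamma_k(s)=\int_{\mathbb R}t^ke^{ts-t^2/2}\,dt$. These functions satisfy

$$\gamma_0=1/\varphi,\qquad \gamma_k'=\gamma_{k+1}=s\gamma_k+k\gamma_{k-1},\tag{9}$$

so they are positive for $s>0$. For a smooth function $R$, let $\Psi=\gamma_0\int_0^sR\varphi$ and $\Psi_k=\Psi^{(k)}$. Differentiating Stein's equation $\Psi'-s\Psi=R$ gives

$$\Psi_{k+1}=s\Psi_k+k\Psi_{k-1}+R^{(k)}.\tag{10}$$

### A.2 The density of the selected residual

**Reduction to residuals.** Let $\bar p$ be the lower semicontinuous hull of $v\mapsto\inf\{p(w):v(w)=v\}$. At a minimizer of (1), this infimum is finite and has subgradient $-A^\top A\widehat v$. Thus $\bar p$ is closed, proper and convex, and $\widehat v$ minimizes $\frac12\|Av\|^2+\bar p(v)$. Taking the hull does not change the value function defining $r(\xi)$.

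From now on, use Minty's parametrization of the pairs $-u\in\partial\bar p(v)$:
$$v=v(z)=\operatorname{prox}_{\bar p}(z),\qquad u=v-z,\qquad z\in\mathbb R^d.$$
The map $v$ is the 1-Lipschitz gradient of a convex function. Almost everywhere, $J=Dv$ exists and is symmetric with $0\preceq J\preceq I$. Optimality reads $A^\top Av=u$, and a solution has $Av\ne0$ exactly when $z\in\Omega=\{u\cdot v>0\}$. On $\Omega$ put
$$\rho=\sqrt{u\cdot v},\quad e=\frac v{\|v\|},\quad s=\frac\rho{\|v\|},\quad y=\frac u\rho,\quad \Pi=I-ee^\top,\quad \omega=\frac{\varphi_d(y)}{2\rho^d}.$$
Note that $y\cdot e=s$ and $y\cdot v=\rho$.

For $C\succeq0$, let
$$\mathcal D(C)=\det(I-J+CJ)=\det(I-J+J^{1/2}CJ^{1/2}).$$
Define three polynomials in $x$:
$$a(x)=\mathcal D(x\Pi),\qquad b(x)=\mathcal D(x\Pi+yy^\top)-a(x),\qquad \tilde a(x)=\mathcal D(x\Pi+yy^\top+s^2ee^\top)-b(x).$$
By Cauchy–Binet, $\mathcal D(\sum x_iC_i)$ has nonnegative coefficients when all $C_i\succeq0$. The coefficients of $x^k$ therefore satisfy $\tilde a_k\ge a_k\ge0$ and $b_k\ge0$. They vanish for $k\ge d$.

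Let $\mathsf a_k,\mathsf b_k,\tilde{\mathsf a}_k$ be the images under $z\mapsto s$ of the measures $s^k\omega a_k\,dz$, $s^k\omega b_k\,dz$, $s^k\omega\tilde a_k\,dz$ on $\Omega$. None of them depends on $m$.

For a constrained fit, $v$ is a metric projection and is constant along the ray from $z$ in direction $-u$. Hence $Ju=0$ and $b\equiv0$.

**Lemma A.1.** *Almost surely, $A^\top Av=u$ has at most one solution $\widehat z\in\Omega$. On $\{A\widehat v\ne0\}$, the pair $(\widehat z,K)$ has density*
$$\omega\,[F^{(k)}(s)s^ka_k+F^{(k-1)}(s)s^{k-1}b_{k-1}].$$
*In particular, for $s>0$,*

$$\mathbb P\{K=k,\ \widehat s\in ds\}=F^{(k)}(s)\,\mathsf a_k(ds)+F^{(k-1)}(s)\,\mathsf b_{k-1}(ds).\tag{11}$$

*Proof of Lemmas A.1 and 2.1.*

**A fixed residual.** Fix $v\ne0$ and an orthonormal frame $O(v)\in\mathbb R^{d\times(d-1)}$ of $v^\perp$. A matrix with $Av\ne0$ can be written uniquely as

$$A=\vartheta y^\top+WO(v)^\top,\qquad \vartheta=\frac{Av}{\|Av\|},\qquad \vartheta^\top W=0,\tag{12}$$

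where $y$ is computed from $v$ and $u=A^\top Av$. The pair $(\vartheta,W)$ ranges over a fixed manifold. It is independent of $y$, and its law does not depend on $v$.

The vector $y$ is $se$ plus an independent $N(0,\Pi)$ vector, with $s\sim\chi_m$. Its density is therefore $F(s)\varphi_d(y)$. The map $y\mapsto u=(y\cdot v)y$ has Jacobian $\det(\rho I+yv^\top)=2\rho^d$. So $u$ has density $F(s)\omega$. Given $u$,

$$A^\top A\overset d=yy^\top+\sum_{i=1}^{m-1}\eta_i\eta_i^\top,\qquad \eta_i\text{ iid }N(0,\Pi).\tag{13}$$

**The area formula.** Partition $\Omega$ into countably many Borel pieces, on a neighborhood of each of which the frame is a smooth function of $v$. Substituting $v(z),u(z)$ in (12) gives a locally Lipschitz map $(z,\vartheta,W)\mapsto A$ between manifolds of dimension $md$. The preimages of $A$ correspond bijectively to the solutions $z$.

To compute its Jacobian at a differentiability point $z_0$, express the image in the coordinates $(u,\vartheta,W)$ attached to the fixed vector $v_0=v(z_0)$. The first coordinate is
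$$A^\top Av_0=u(z)-A^\top A\,(v(z)-v_0).$$
Its $z$-derivative at $z_0$ is $-M$, where $M=I-J+A^\top AJ$. At $z=z_0$ this coordinate does not depend on $(\vartheta,W)$, and the remaining coordinates equal $(\vartheta,W)$. The absolute Jacobian is thus $\det M=\mathcal D(A^\top A)$. For Borel $f\ge0$, the area formula gives

$$\mathbb E\sum_{z\in\Omega:\,A^\top Av=u}f(z,A)=\int_\Omega F(s)\,\omega\ \mathbb E\big[f(z,A)\det M\mid A^\top Av=u\big]\,dz.\tag{14}$$

Consequently, almost surely, all solutions avoid any prescribed null set of $z$ and have $M$ invertible. Such solutions are isolated. The solution set is convex, because the minimizers form a convex set and share $Av$. There is therefore at most one solution.

**The hat matrix.** The continuous map $z\mapsto A^\top Av-u$ has invertible derivative $M$ at $\widehat z$. By Brouwer's theorem, for small $\xi$ the perturbed equation $A^\top(Av+\xi)=u$ has a solution
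$$z=\widehat z-M^{-1}A^\top\xi+o(\|\xi\|).$$
Since $r(\xi)=Av(z)+\xi$, we obtain $H=AJM^{-1}A^\top$. The map $r$ is the gradient of a Moreau envelope, so $H$ is symmetric and $0\preceq H\preceq I$.

Almost everywhere on $\{z:v(z)\in E\}$, the range of $J$ lies in the direction space of $E$. This proves the rank bound.

For a polyhedral constraint, $J$ is almost everywhere the projector onto the direction space $L$ of the active face. For $x\in L$ we have $Mx=A^\top Ax$. Hence $A$ is injective on $L$, and $HAx=Ax$. The range of $H$ lies in $AL$, so $H$ is the projector onto $AL$. This proves Lemma 2.1.

**The law of $K$.** Sylvester's determinant identity gives
$$\mathbb E[x^K\mid A]=\det(I+(x-1)H)=\mathcal D(xA^\top A)/\det M.$$
Expand $\mathcal D(xA^\top A)$ multilinearly using (13). No rank-one summand occurs twice in a nonzero term. Replacing each $\eta_i\eta_i^\top$ by its mean $\Pi$ in the remaining terms gives
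$$\mathbb E[\mathcal D(xA^\top A)\mid u]=\sum_k(m-1)_k\,x^k(a_k+xb_k),$$
where $(m-1)_k$ is the falling factorial. Insert this into (14), use $(m-1)_kF=s^kF^{(k)}$, and compare powers of $x$. ∎

### A.3 A transport inequality

For $t>0$ and $\zeta\sim N(0,I_d)$, consider the auxiliary problem

$$\min_v\ \tfrac12\big(t\|v\|+\zeta\cdot v\big)_+^2+\bar p(v).\tag{15}$$

Call a minimizer *positive* if $t\|v\|+\zeta\cdot v>0$.

**Lemma A.2.** *A positive minimizer is unique. It equals $v(z)$ for the unique $z\in\Omega$ with $\zeta=y-te$. On the event that it exists, this $z$ has density*

$$e^{ts-t^2/2}\,\omega\,[a(st)+b(st)].\tag{16}$$

*Proof.* At a positive minimizer, stationarity reads $u=(t\|v\|+\zeta\cdot v)(te+\zeta)$. Taking the inner product with $v$ gives $\rho=t\|v\|+\zeta\cdot v$, and then $y=te+\zeta$. Conversely, $y=te+\zeta$ implies both equations.

By strict convexity of the square, two minimizers share $\rho$, and the norm is affine on the segment joining them. They are then positive multiples of each other with the same $\rho$, so they coincide.

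Thus $z\mapsto\zeta=y-te$ is injective and locally Lipschitz on $\Omega$. Differentiating stationarity gives
$$(yy^\top+st\Pi)J+(\rho I+yv^\top)D\zeta=J-I.$$
Hence $|\det D\zeta|=[a(st)+b(st)]/(2\rho^d)$. Multiply by $\varphi_d(y-te)=\varphi_d(y)e^{ts-t^2/2}$. ∎

**Lemma A.3 (Transport inequality).** *Let $\alpha_0,\alpha_1,\dots$ be nonnegative $C^1$ functions on $(0,\infty)$, and let $\alpha_\infty$ be a constant. Suppose that for every $k$,*
$$B_k:=\alpha_k'-\alpha_{k+1}\ge0,\qquad C_k:=\alpha_{k+1}-s\alpha_k-k\alpha_{k-1}\ge0,\qquad \limsup_{s\to\infty}\frac{\alpha_k}{\gamma_k}\le\alpha_\infty.$$
*Then, for every closed proper convex $\bar p$,*

$$\sum_k\Big[\int(B_k+C_k)\,d\mathsf a_k+\int C_k\,d\mathsf b_k\Big]\le\alpha_\infty.\tag{17}$$

*Proof.* First suppose that $\bar p$ is smooth and strongly convex. If its minimizer is zero, then $\Omega$ is empty and there is nothing to prove. Otherwise the minimizer $v_t$ of (15) is nonzero and continuous in $t$. Put $s_t=(t+\zeta\cdot v_t/\|v_t\|)_+$.

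**Monotonicity.** Where $s_t>0$, let $N=\nabla^2\bar p+yy^\top+st\Pi\succ0$. Implicit differentiation in $t$ gives $\dot v=-\|v\|N^{-1}(y+se)$. Since $\Pi\zeta=y-se$,
$$\dot s=1-(y-se)^\top N^{-1}(y+se)=1-y^\top N^{-1}y+s^2e^\top N^{-1}e.$$
Now $\mathcal D(C)=\det(\nabla^2\bar p+C)\det J$. The matrix determinant lemma therefore yields
$$\dot s=\frac{\tilde a(st)}{a(st)+b(st)}\ge0.$$
Write $\nu_k=\mathsf a_k+\mathsf b_k$. For Borel $f\ge0$ with $f(0)=0$, Lemma A.2 gives

$$\mathbb Ef(s_t)=\sum_kt^k\!\int fe^{ts-t^2/2}\,d\nu_k,\qquad \mathbb E[f(s_t)\dot s_t]=\sum_kt^k\!\int fe^{ts-t^2/2}\,d\tilde{\mathsf a}_k.\tag{18}$$

By monotonicity, $\int_0^\infty f(s_t)\dot s_t\,dt\le\int_0^\infty f$. Integrating the second identity over $t$ shows that

$$\sum_k\gamma_k^+(s)\,\tilde{\mathsf a}_k(ds)\le ds,\qquad \gamma_k^+(s)=\int_0^\infty t^ke^{ts-t^2/2}\,dt.\tag{19}$$

Equations (18) and (19) show that all these measures are locally finite. Also $\gamma_k^+/\gamma_k\to1$ as $s\to\infty$.

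**Conservation of probability.** For $f\in C_c^1(0,\infty)$, Fubini's theorem gives
$$\mathbb Ef(s_{t_2})-\mathbb Ef(s_{t_1})=\int_{t_1}^{t_2}\mathbb E[f'(s_t)\dot s_t]\,dt.$$
Differentiate this identity using (18). At each fixed $t$, replace $f$ by $fe^{-ts}$. The result is the polynomial identity
$$\sum_k\int f\,[kt^{k-1}+(s-t)t^k]\,d\nu_k=\sum_kt^k\int(f'-tf)\,d\tilde{\mathsf a}_k.$$
Its coefficient of $t^k$ is

$$\int f\,[(k+1)\,d\nu_{k+1}+s\,d\nu_k-d\nu_{k-1}]=\int f'\,d\tilde{\mathsf a}_k-\int f\,d\tilde{\mathsf a}_{k-1}.\tag{20}$$

Let $\psi$ be a smooth cutoff that increases from zero to one on $[1/T,2/T]$, equals one up to $T$, and decreases to zero on $[T,T+1]$. Take $f=\psi\alpha_k$ in (20) and sum over $k$:
$$\sum_k\int\psi\,(B_k\,d\tilde{\mathsf a}_k+C_k\,d\nu_k)=-\sum_k\int\psi'\alpha_k\,d\tilde{\mathsf a}_k\le\max_{k<d}\ \sup_{s\ge T}\frac{\alpha_k(s)}{\gamma_k^+(s)}.$$
The inequality discards the nonpositive contribution near zero and applies (19). Let $T\to\infty$ and use $\tilde{\mathsf a}_k\ge\mathsf a_k$. This gives (17).

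**Removing smoothness.** For general $\bar p$, let $\eta_\epsilon$ be a standard mollifier and put
$$v_\epsilon(z)=(1-2\epsilon)(v*\eta_\epsilon)(z)+\epsilon z.$$
Then $v_\epsilon=\nabla\Theta_\epsilon$ for a smooth $\Theta_\epsilon$ with $\epsilon I\preceq\nabla^2\Theta_\epsilon\preceq(1-\epsilon)I$. Hence $v_\epsilon$ is the proximal map of the smooth strongly convex function $\Theta_\epsilon^*-\frac12\|\cdot\|^2$.

As $\epsilon\downarrow0$, we have $v_\epsilon\to v$ everywhere and $Dv_\epsilon\to J$ almost everywhere. The left side of (17) is the $dz$-integral of a nonnegative function that is continuous in $(z,v,J)$ on the open set $\{u\cdot v>0\}$. Fatou's lemma completes the proof. ∎

### A.4 Construction of the stopping time

*Proof of Theorem 3.1.* Fix $j\ge0$ and a nonnegative $f\in C_c^\infty(0,\infty)$. Let $R$ be the $j$-fold integral of $f$ from zero, and define $\Psi_k$ as in (10). Set
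$$\alpha_k=\Psi_k\quad(k\le j),\qquad \alpha_{k+1}=s\alpha_k+k\alpha_{k-1}\quad(k\ge j).$$
These functions are nonnegative by their recursions.

For $k<j$, we have $B_k=0$ and $C_k=R^{(k)}\ge0$. At $k=j$, we have $B_j=f$. For $k\ge j$, we have $C_k=0$, and differentiating the recursion gives $B_{k+1}=sB_k+kB_{k-1}$. Thus every $B_k$ is nonnegative.

By (9), $\alpha_{k+1}/\gamma_{k+1}$ is a convex combination of the preceding ratios plus $C_k/\gamma_{k+1}$. The last term tends to zero at infinity, because $C_k$ grows at most polynomially. All the ratios therefore tend to $\int_0^\infty R\varphi$. Lemma A.3 gives
$$\sum_{k<j}\int R^{(k)}\,d(\mathsf a_k+\mathsf b_k)+\int f\,d\mathsf a_j\le\int_0^\infty R\varphi.$$
Since $f$ is arbitrary, Tonelli's theorem turns this into an inequality of measures:

$$\sum_{k<j}\mathcal I^{j-k}(\mathsf a_k+\mathsf b_k)+\mathsf a_j\le\mathcal I^j\varphi.\tag{21}$$

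Put $q_k=\mathsf a_k+\mathcal I\mathsf b_{k-1}$, $r_0=\varphi$, and $r_{k+1}=\mathcal I(r_k-q_k)$. Then (21) says that $q_j\le r_j$. In particular, $q_j$ has a density.

If the chain reaches step $k<m$, stop it there with probability $q_k(S_k)/r_k(S_k)$, reading $0/0$ as zero. If it reaches step $m$, stop. By (8) and induction, for $k<m$,
$$\mathbb P\{\tau\ge k,\ S_k\in ds\}=F^{(k)}r_k\,ds,\qquad \mathbb P\{\tau=k,\ S_k\in ds\}=F^{(k)}q_k\,ds.$$

For a constrained fit, $\mathsf b_k=0$, and the last expression is (11). Since $F^{(m)}=0$, the remaining mass of both laws is at $(m,0)$. This proves (4).

For a general fit, let $\iota=1$ mark the second summand of the mixture (11). On $\{K=k<m,\ \iota=1\}$, multiplication by $V^{1/(m-k)}$ carries that summand to $F^{(k)}\mathcal I\mathsf b_{k-1}$, by (8). The resulting law is again $F^{(k)}q_k$. ∎

*Proof of Corollary 3.2.* Part (a) follows from (4). In part (b), the residuals span a space of dimension at most $r+1\le m$, on which $A$ is almost surely injective. Hence $A\widehat v\ne0$, and $K\le r$ by Lemma 2.1. Given $(\tau,S_\tau)$, the Markov property gives $S_r/S_\tau\sim\mathrm{Beta}(m-r,r-\tau)$. Apply (4). ∎

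### A.5 The upper certificate

*Proof of Theorem 4.1.* Take $R=F$ in (10) and define $\pi_k=\Psi_k/\gamma_k\ge0$. We show that $\pi_K(\widehat s)$ is a valid p-value, and then compare it with the affine laws.

**Validity.** Let $\phi$ be concave, nondecreasing and $C^1$ on $[0,\infty)$, with $\phi(x)=x$ on $[0,\delta]$ and $\phi\le\delta+\epsilon$. Put $\alpha_k=\gamma_k\phi(\pi_k)$ and
$$\ell_j(k)=\phi'(\pi_j)\Psi_k+[\phi(\pi_j)-\pi_j\phi'(\pi_j)]\gamma_k.$$
Concavity gives $\alpha_k\le\ell_j(k)$, with equality when $j=k$. The chain rule gives $\alpha_k'=\ell_k(k+1)$. By (9) and (10),
$$\ell_j(k+1)-s\ell_j(k)-k\ell_j(k-1)=\phi'(\pi_j)F^{(k)}.$$
Using $j=k$ and $j=k+1$, we obtain
$$B_k\ge0,\qquad B_k+C_k\ge\phi'(\pi_k)F^{(k)},\qquad C_k\ge\phi'(\pi_{k+1})F^{(k)}\ge0.$$
These lower bounds match the two summands of (11). Lemma A.3 therefore gives $\mathbb E[\phi'(\pi_K(\widehat s));\ \widehat s>0]\le\delta+\epsilon$. Letting $\epsilon\downarrow0$,

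$$\mathbb P\{\widehat s>0,\ \pi_K(\widehat s)\le\delta\}\le\delta.\tag{22}$$

**Interlacing.** We claim that for $1\le k<m$,

$$\pi_{k-1}(s)\le\mathbb P\{S_k\le s\}\le\pi_k(s).\tag{23}$$

The Wronskian $w=\Psi_k\gamma_{k-1}-\Psi_{k-1}\gamma_k$ satisfies $w'=sw+\gamma_{k-1}F^{(k)}$. It vanishes at zero because $\Psi=O(s^m)$. Thus $w\ge0$, which says $\pi_{k-1}\le\pi_k$.

Write $I_k=\mathcal I^k\varphi$. Integration by parts gives $I_{k-1}=sI_k+kI_{k+1}$. From this,
$$\mathbb P\{S_k\le s\}=\Psi_kI_k+k\Psi_{k-1}I_{k+1},\qquad 1=\gamma_kI_k+k\gamma_{k-1}I_{k+1}.$$
For the first identity, both sides vanish at zero and have derivative $F^{(k)}I_k$. For the second, the two recursions show that the right side does not depend on $k$, and it equals one at $k=0$. So $\mathbb P\{S_k\le s\}$ is a convex combination of $\pi_k$ and $\pi_{k-1}$. This proves (23).

If the certificate (5) fails, then $\widehat s>0$, $K+1<m$, and $\widehat s^2<h_{m,K+1,\delta}$. By (23), $\pi_K(\widehat s)\le\delta$. Now apply (22). ∎

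**Tightness.** For $k\le(1-\varepsilon)m+1$, the process $\log S_k$ has variance $O(1/m)$ and independent increments with means $O(1/m)$. By Kolmogorov's inequality, it stays within $O_{\mathbb P}(m^{-1/2})$ of its mean, uniformly in $k$. By Chebyshev's inequality, $\frac12\log h_{m,k+1,\delta}$ is within $O(m^{-1/2})$ of $\mathbb E\log S_k$. The extra step in Theorem 3.1 changes the logarithm by $O_{\mathbb P}(1/m)$. This proves the assertion following Theorem 4.1.

*Proof of Proposition 4.2.* The endpoint $v=(1,1)$ is selected exactly when the second coordinate of $A^\top Av$ is nonpositive. By the law of $y$ in Section A.2, this has probability $\Phi(-s)$ given $\|Av\|/\|v\|=s$. The other endpoint is symmetric. In Theorem 3.1, therefore, $\tau=0$ with conditional probability $2\Phi(-S_0)$, and otherwise $\tau=1$.

The failure probability minus $\delta$ is then $\mathbb E[(1-2\Phi(-S_0))\,f(S_0)]$, where
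$$f(S_0)=\mathbb P\{S_1^2<h_{m,1,\delta}\mid S_0\}-\mathbf 1\{S_0^2<h_{m,0,\delta}\}.$$
The variable $f(S_0)$ has mean zero. It is nonpositive below $\sqrt{h_{m,0,\delta}}$ and positive above. The other factor is strictly increasing, so the expectation is positive. ∎

### A.6 Limit laws and the lower certificate

*Proof of Theorem 4.3.* For a constrained fit, define a subprobability measure on pairs $(z,k)$ by
$$Q_t(dz,k)=t^ke^{ts-t^2/2}s^k\omega a_k\,dz.$$
By Lemma A.2, its $z$-marginal is the law of the positive solution of (15). Put
$$t_\theta=\sqrt m\,e^{\theta/\sqrt m},\qquad \Lambda=\frac s{\sqrt m},\qquad \Delta=s+\frac k{\sqrt m}-\sqrt m.$$
Then $1-k/m=\Lambda-\Delta/\sqrt m$, and $\Delta$ is the numerator of $Z^{(m)}$.

Let $\mathbb P_m$ be the law of $(\widehat z,K)$ from Lemma A.1. Uniformly in $k$, and for $\Lambda$ in compact subsets of $(0,\infty)$,

$$\log\frac{dQ_{t_\theta}}{dQ_{t_0}}=\theta\Delta-\frac{\theta^2}2(2-\Lambda)+o(1),\qquad \frac{d\mathbb P_m}{dQ_{t_0}}=\sqrt{\frac2\Lambda}\,e^{-\Delta^2/(2\Lambda)}+o(1).\tag{24}$$

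The first formula follows by expanding $t_\theta$. For the second, the exact ratio is
$$2^{(m+1)/2}\,\Gamma\big(\tfrac{m+1}2\big)\,m^{-(m-1)/2}e^{m/2}\cdot\mathbb P\{\mathrm{Poisson}(m\Lambda)=m-1-k\}.$$
The first factor is asymptotic to $2\sqrt{\pi m}$, and the Poisson local limit theorem handles the second.

**Step 1: a sufficient condition.** Call $f(x,l)$ a test function if it is bounded and continuous, and vanishes unless $l$ lies in a compact subset of $(0,\infty)$. Suppose there are:

- real functions $Y=Y_m$ on $\Omega$;
- a constant $\sigma\in[0,1]$ and a countable set $E$;
- a nondecreasing $\lambda_*:\mathbb R\to[0,1]$ that is not identically zero.

Suppose also that, with $Z$ standard normal,

$$Q_{t_\theta}[f(Y,\Lambda)]\to\mathbb Ef\big(\theta+\sigma Z,\ \lambda_*(\theta+\sigma Z)\big)\tag{25}$$

for every test function, whenever $\mathbb P\{\theta+\sigma Z\in E\}=0$. We show that (6) follows.

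For $f\ge0$, (24) and (25) give
$$Q_{t_0}[f(Y,\Lambda)e^{\theta\Delta}]\to\mathbb E\big[f(\theta+\sigma Z,\lambda_*)\,e^{\theta^2(2-\lambda_*)/2}\big],$$
with $\lambda_*$ evaluated at $\theta+\sigma Z$. The left side is log-convex in $\theta$. If $\sigma=0$, a compactly supported $f$ makes the limit positive at one $\theta$ and zero at points on both sides of it. This contradicts log-convexity, so $\sigma>0$.

Put $\beta=2-\sigma^{-2}\le1$. The limit now holds for every $\theta$ and equals
$$\int f(x,\lambda_*(x))\exp\Big\{\frac{\theta x}{\sigma^2}+\frac{\theta^2}2\big(\beta-\lambda_*(x)\big)\Big\}\frac{\varphi(x/\sigma)}\sigma\,dx.$$
Concentrate $f$ near a continuity point of $\lambda_*$ at which $\lambda_*>0$. Log-convexity then gives $\lambda_*\le\beta$, and in particular $\beta>0$.

The continuity theorem for moment generating functions now identifies the joint weak limit under $Q_{t_0}$, weighted by any test function:
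$$Y\sim N(0,\sigma^2),\qquad \Lambda=\lambda_*(Y),\qquad \Delta\mid Y\sim N(Y/\sigma^2,\ \beta-\Lambda).$$
Multiply by the second density in (24), which is bounded on the support of a test function, and complete the square. Under $\mathbb P_m$ the limit is
$$Y=\sigma\sqrt{\beta/2}\,Z_1,\qquad \Lambda=\lambda:=\lambda_*(Y),\qquad \Delta=\lambda\sqrt{\frac{2-\beta}{2\beta}}\,Z_1+\sqrt{\frac{\lambda(\beta-\lambda)}\beta}\,Z_2.$$
Dividing $\Delta$ by $\sqrt{\lambda(1-\lambda/2)}$ gives (6).

**Step 2: verifying the condition along a subsequence.** If $Q_{t_0}\{\varepsilon\le\Lambda\le2\}\to0$ for every $\varepsilon>0$, then (24) gives part (a) with $\lambda\equiv0$. Otherwise pass to a subsequence on which this mass is at least some $\eta>0$, for one $\varepsilon$.

Let $\mathcal C$ be the closed residual set. It excludes zero, because $\Omega$ is nonempty. Define
$$\mathcal C^*=\{y:y\cdot v\ge1\text{ for all }v\in\mathcal C\},\qquad D_c=\operatorname{dist}(\zeta,c\,\mathcal C^*)\quad(c>0).$$
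The function $D_c$ is convex and nondecreasing in $c$. It is 1-Lipschitz in $\zeta$, so its variance is at most one.

For every $v\in\mathcal C$ we have $D_c\ge(c-\zeta\cdot v)/\|v\|$. If $t>D_c$ for some $c$, it follows that $t\|v\|+\zeta\cdot v$ is positive and coercive on $\mathcal C$. A positive solution of (15) then exists.

At any positive solution, optimality gives $y\in\rho\,\mathcal C^*$, and $\|y-\zeta\|=t$. Together with the preceding lower bound, this yields

$$D_\rho=t,\qquad D_c\ge t+s(c/\rho-1)\ge t+s\log(c/\rho).\tag{26}$$

Fix $y_0>\eta^{-1/2}$. There is $c_m$ with $\mathbb ED_{c_m}=\sqrt m+y_0$. Indeed, $\mathbb ED_c$ is continuous and unbounded. If it always exceeded this level, monotonicity and Chebyshev's inequality would give
$$\eta\le\mathbb P\{D_c\le\sqrt m\text{ for some }c\}\le y_0^{-2},$$
a contradiction.

Set $L_m(x)=D_{c_m\exp(x/\sqrt m)}-\sqrt m$. This function is convex and nondecreasing. By (26), at $\widehat x=\sqrt m\log(\rho/c_m)$ it has value $t-\sqrt m$ and subgradient $\Lambda$.

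By Jensen's inequality, $\mathbb ED_c/c=\mathbb E\operatorname{dist}(\zeta/c,\mathcal C^*)$ is nonincreasing in $c$. The slopes of $\mathbb EL_m$ are therefore at most $1+o(1)$ on compact sets. Along a subsequence, $\mathbb EL_m$ converges locally uniformly to a convex function $L$ with slopes in $[0,1]$ and $L(0)=y_0$.

Next we show that the fluctuations of $L_m$ reduce to one variable. Let $0<D\le D'$ be the distances from $\zeta$ to two nested convex sets. The projection inequality gives $\nabla D\cdot\nabla D'\ge D/D'$. For fixed $x$, the distances defining $L_m(x)$ and $L_m(0)$ are both $\sqrt m+O_{\mathbb P}(1)$, so their ratio tends to one in probability. The Gaussian Poincaré inequality and bounded convergence give
$$\operatorname{Var}\big(L_m(x)-L_m(0)\big)\to0.$$
Put $\xi_m=D_{c_m}-\mathbb ED_{c_m}$. By convexity, $L_m-\xi_m\to L$ locally uniformly in probability.

Pass to a subsequence with $\operatorname{Var}\xi_m\to\sigma^2\le1$. We claim that $\xi_m\Rightarrow N(0,\sigma^2)$. This is immediate if $\sigma=0$. Otherwise let $W=(D_{c_m}^2-\mathbb ED_{c_m}^2)/(2\sqrt m)$. Gaussian concentration gives $W-\xi_m\to0$ in $L^2$.

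Chatterjee (2009, Theorem 2.2) bounds the total variation distance between a $C^2$ function $W$ of a standard Gaussian vector and the normal law with the same mean and variance by
$$\frac{2\sqrt5\,(\mathbb E\|\nabla W\|^4)^{1/4}(\mathbb E\|\nabla^2W\|_{\rm op}^4)^{1/4}}{\operatorname{Var}W}.$$
Here $\|\nabla W\|=D_{c_m}/\sqrt m$, and $\nabla W$ is $m^{-1/2}$-Lipschitz. After mollification the bound is $O(m^{-1/2})$, which proves the claim.

By Skorokhod's representation, we may assume that $L_m\to L+\xi$ locally uniformly almost surely, with $\xi\sim N(0,\sigma^2)$. Take $t=t_\theta$, so that $t-\sqrt m\to\theta$. There are two cases.

- Suppose $\theta-\xi<\inf L$. Any solution $\widehat x$ eventually lies to the left of each fixed $x$. Its subgradient is then at most $L(x+1)-L(x)+o(1)$. Letting $x\to-\infty$ gives $\Lambda\to0$. This also shows that $L$ is nonconstant, since $L\equiv y_0$ would imply $\eta\le\mathbb P\{\xi\le-y_0\}\le y_0^{-2}$.
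- Suppose $\theta-\xi>\inf L$. A positive solution eventually exists, and $\widehat x\to L^{-1}(\theta-\xi)$. If $L$ is differentiable there, $\Lambda$ converges to the derivative.

Thus (25) holds with $Y=L(\widehat x)$, where $\lambda_*=L'_+\circ L^{-1}$ above $\inf L$ and $\lambda_*=0$ elsewhere. The set $E$ consists of $\inf L$ and the values of $L$ at its kinks. This proves part (a).

**Step 3: the upper bound in (7).** Apply the central limit theorem to the independent factors $S_0$ and $S_k/S_0$. Uniformly for $k\le(1-\varepsilon)m$, with $l=1-k/m$,
$$\sqrt{h_{m,(k-j_m)_+,1-\delta}}=\sqrt m\,l+z_\delta\sqrt{l(1-l/2)}+o(1).$$
The event in (7) is therefore $\{\lambda_m\ge\varepsilon,\ Z^{(m)}>z_\delta+o(1)\}$. On this event $\Lambda\ge\varepsilon$. Theorem 3.1 also gives
$$\mathbb P\{\Lambda>3/2\}\le\mathbb P\{S_0>\tfrac32\sqrt m\}\to0.$$
The weighted weak convergence from Steps 1 and 2 therefore controls the whole event.

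By Cauchy–Schwarz,
$$\kappa Z_1+\sqrt{1-\kappa^2}\,Z_2\le\sqrt{(Z_1)_+^2+(Z_2)_+^2}.$$
Along any sequence of problems, the limiting failure probability is thus at most
$$\tfrac12\mathbb P\{\chi_1^2>z_\delta^2\}+\tfrac14\mathbb P\{\chi_2^2>z_\delta^2\}=\delta+\tfrac14e^{-z_\delta^2/2}.$$

**Step 4: attainment.** Choose levels $1=l_0>\dots>l_N>0$ and thresholds $\theta_1>\dots>\theta_N$, with $\theta_0=\infty$ and $\theta_{N+1}=-\infty$. Let $\lambda_*=l_i$ on $(\theta_{i+1},\theta_i]$.

Let $f_0$ be the concave piecewise linear function on $[1,1/l_N]$ with $f_0(1)=0$ and slope $\theta_i$ on $[1/l_{i-1},1/l_i]$. Put $f_m(x)=\sqrt m\,(x-1)+f_0(x)$, which is nonnegative for large $m$. Take as residual set the polytope
$$\mathcal C_m=\big\{(x,x')\in[1,1/l_N]\times\mathbb R^{m^3}:\ \|x'\|_\infty\le\sqrt{\pi/2}\ m^{-3}f_m(x)\big\}.$$
Every polytope is an affine image of a simplex, so this is a simplex-constrained fit.

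On $\mathcal C_m$ we have $\|x'\|^2=O(m^{-2})$. Write $\zeta=(\zeta_1,\zeta')$. Then
$$\sqrt{\pi/2}\ m^{-3}\|\zeta'\|_1=1+O_{\mathbb P}(m^{-3/2}).$$
Minimizing $t_\theta\|v\|+\zeta\cdot v$ over $x'$ therefore leaves
$$\sqrt m+(\theta+\zeta_1)x-f_0(x)+o_{\mathbb P}(1),$$
uniformly in $x$. When $\theta+\zeta_1\in(\theta_{i+1},\theta_i)$, the minimizing $x$ tends to $1/l_i$, and so $\Lambda\to l_i$.

Let $Y$ be the first coordinate of $y$ minus $\sqrt m$. Since $y=t_\theta e+\zeta$, we have $Y=\theta+\zeta_1+o(1)$. Hence (25) holds with $\sigma=1$. Step 1 gives (6) with $\beta=1$ and $\lambda=\lambda_*(Z_1)$. For $\varepsilon<l_N$, the event $K\le(1-\varepsilon)m$ has probability tending to one.

Here $\kappa^2=\lambda/(2-\lambda)$. The step functions can therefore be chosen so that $\kappa$ approaches $\min\{1,(Z_1)_+/z_\delta\}$ almost surely. For this limiting choice, the event $\kappa Z_1+\sqrt{1-\kappa^2}\,Z_2>z_\delta$ is:

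- $Z_2>z_\delta$, when $Z_1\le0$;
- $Z_2>\sqrt{z_\delta^2-Z_1^2}$, when $0<Z_1<z_\delta$;
- certain, when $Z_1>z_\delta$.

Up to a null set, this is the event $(Z_1)_+^2+(Z_2)_+^2>z_\delta^2$. The bound of Step 3 is approached arbitrarily closely, which proves (7). ∎
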